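# Chaos and Approximate Universality for Nondifferentiable Multiobjective Variational Problems with One Square Root Term in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex problem with objectives $\frac12\int|\ddot x|^2dt$ and $\int\big((x^TBx)^{1/2}-c^Tx\big)dt$ is studied near a junction, that is, an instant at which an efficient solution comes to rest. It is shown that the time-one map of any smooth flow on a closed manifold is approximated in $C^1$, up to additional angle variables, by the motion of rescaled efficient solutions on an invariant manifold. This holds for an open set of constant coefficients $(B,c)$, in a dimension depending on the flow and the accuracy, and the manifold attracts the solutions from an open set of initial data. It can carry positive entropy and any prescribed number of uniformly expanding directions. By duality, the same results hold for Fuller's problem with control in an off-centre ellipsoid.

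**2020 Mathematics Subject Classifications:** Primary 49K15; Secondary 49N60, 90C29, 37D10.

**Key Words and Phrases:** Variational problem; Wolfe type vector dual; Square root of a quadratic form; Fuller's problem; Realization of vector fields.

## 1. Introduction

Chandra, Craven and Husain [3] developed optimality conditions and duality for continuous programs containing the square root of a quadratic form. Husain, Ahmed and Mattoo [9] treated multiobjective problems of this kind with second order derivatives. In that theory the term $(x^TBx)^{1/2}$ is replaced by $x^TBz$, where the multiplier $z$ lies in an ellipsoid and is taken to be piecewise smooth. All the nonsmoothness is thus carried by $z$, and it is natural to ask how $x$ and $z$ actually behave where $x$ reaches zero.

For scalar $x$ the multiplier can switch infinitely often, as is known from Fuller [7] and from Berkovitz and Pollard [1]. For the Euclidean norm in the plane, Zelikin and Borisov [14] and Chukanov and Milyutin [4] found optimal logarithmic spirals. Manita and Ronzhina [11] computed the characteristic exponents of these spirals, which are unstable on approach to the junction, and carried them over to a perturbed problem. These model solutions are periodic after a logarithmic change of time.

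Zelikin, Lokutsievskii and Hildebrand [15] discovered chaotic junctions when the control set is a triangle. Their chaos is a Cantor-like set of trajectories, coded by switchings between vertices. An ellipsoid has no vertices, and in principal axes its Euler equations are coupled through a single scalar function. We know of no earlier example of a chaotic junction for an ellipsoid.

In this paper we prove that one square root term, with constant coefficients, produces approximately every kind of finite-dimensional dynamics (Theorem 6.1). The approximation is in $C^1$ and allows extra angle variables (Definition 2.3). The dimension depends on the prescribed flow and on the accuracy. The behaviour occurs for open sets of coefficients and of initial data. It persists, for an open set of small data, under the smooth convex perturbations described in Theorem 7.3.

The linear term $c^Tx$ is used twice. A large part of it turns the spirals into attracting conical spirals, and a small part makes their plane precess slowly (Section 4). We then show that the precession can imitate any flow (Section 5). The general method of realizing vector fields on invariant manifolds comes from work on parabolic equations by Poláčik [12] and Vakulenko [13], the latter also using networks with fast and slow variables. We also use the triangular model of Livšic [10].

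## 2. Pre-requisites

Let $I=[0,1]$. The superscript $T$ denotes transposition without conjugation, also for complex vectors, and $\mathbb T^N$ is the $N$-torus. The letter $\delta$ denotes a small parameter, chosen afresh in each proof. We consider the following problem for $x\in H^2(I,\mathbb R^n)$.

**(VP)** Minimize
$$\big(J^1(x),J^2(x)\big)=\Big(\int_I\tfrac12|\ddot x|^2dt,\ \int_I\big((x^TBx)^{1/2}-c^Tx\big)dt\Big)$$
subject to
$$x(0)=x_0,\quad \dot x(0)=x_1,\quad x(1)=0=\dot x(1).\tag{2.1}$$

Here $B$ is a constant symmetric positive definite matrix and $c$ is a constant vector with
$$c^TB^{-1}c<1.\tag{2.2}$$
We call $(x_0,x_1)$ the *data*. The Wolfe type vector dual of [9] takes the following form.

**(WD)** Maximize $\big(\int_I\frac12|\ddot u|^2dt,\ \int_I u^T(Bz-c)\,dt\big)$ subject to (2.1) for $u$ and
$$\lambda_1u^{(4)}+\lambda_2(Bz-c)=0,\quad z^TBz\le1,\quad \lambda_1,\lambda_2>0,\quad\lambda_1+\lambda_2=1.$$

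**Definition 2.1 (Efficiency).** A feasible $x$ is *efficient* if no feasible function decreases one objective without increasing the other.

In particular, a minimizer of $\lambda_1J^1+\lambda_2J^2$ with positive weights is efficient.

**Definition 2.2 (Normal Attraction).** A closed invariant $C^1$ manifold $\mathcal M$ of a flow $\Phi$ is *normally attracting* if there are constants $K$ and $\alpha>\alpha'\ge0$ such that, for $s\ge0$, the map induced by $D\Phi^s$ on the normal bundle has norm at most $Ke^{-\alpha s}$, while $\|D\Phi^{-s}|_{T\mathcal M}\|\le Ke^{\alpha's}$.

Throughout, $M\subset\mathbb R^d$ is a smooth closed manifold (compact, without boundary), $X$ is a smooth vector field on $M$, and $X^1$ is its time-one map.

**Definition 2.3 (Reproduction).** A flow $\Phi$ *reproduces $X$ within $\varepsilon$* if there are a normally attracting manifold $\mathcal M$, a $C^1$ identification of $\mathcal M$ with $M\times\mathbb T^N$ for some $N\ge0$, a flat metric on $\mathbb T^N$ and a time $\tau>0$, such that $G=(G_1,G_2)=\Phi^\tau|_{\mathcal M}$ satisfies
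$$|G_1(u,\phi)-X^1(u)|<\varepsilon,\qquad \|DG(u,\phi)-DX^1(u)\oplus\mathrm{Id}\|<\varepsilon\tag{2.3}$$
at every point. Both derivatives are regarded as maps into $\mathbb R^d\times\mathbb R^N$.

We use the centre manifold theorem with parameters [2] and the following standard results.

**Lemma 2.1 ([5], [6], [8]).**

(a) *Every orbit starting near a normally attracting manifold $\mathcal M$ is asymptotic to an orbit on $\mathcal M$. Every map $C^1$-close to $\Phi^\tau$ has a normally attracting manifold $C^1$-close to $\mathcal M$. It attracts a fixed neighbourhood of $\mathcal M$ and is the largest invariant set there.*

(b) *Let a smooth flow be periodic on a closed invariant manifold $\mathcal N_0$. Suppose its normal Floquet exponents lie off the imaginary axis, $k$ of them to the left. For each finite $r\ge1$, every sufficiently $C^r$-close vector field has a unique invariant $C^r$ manifold $\mathcal N$ close to $\mathcal N_0$, with a local stable manifold of dimension $\dim\mathcal N+k$. Both depend on smooth parameters in a $C^r$ manner. Each point of the local stable manifold is asymptotic to the orbit of a point of $\mathcal N$, which depends continuously on it and on the parameters.*

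(c) *Consider a smooth system $u'=F(u,v,\delta)$, $v'=G(u,v,\delta)$ with $F=0$ at $\delta=0$. Suppose that, over a compact region, $G(u,v^0(u),0)=0$ and all eigenvalues of $G_v$ there have negative real part. For small $\delta$ there is a locally invariant graph $v=v^\delta(u)$, with $v^\delta\to v^0$ in $C^2$ and with normal contraction rate bounded away from zero.*

**Lemma 2.2.** *Let $\Phi$ reproduce $X$ within $\varepsilon$, with manifold $\mathcal M$ and time $\tau$.*

(i) *Let flows $\Phi_k$ have locally invariant submanifolds $S_k$, identified with a fixed neighbourhood of $\mathcal M$. Suppose that near $\mathcal M$ orbits stay in $S_k$ for a time $\tau_k$, that $\Phi_k^{\tau_k}|_{S_k}\to\Phi^\tau$ in $C^1$, and that the norm of $D\Phi_k^{\tau_k}$ on the normal bundle of $S_k$, if there is one, tends to zero. Then $\Phi_k$ reproduces $X$ within $\varepsilon$ for large $k$.*

(ii) *If $\Phi$ acts on the variable $p$ and $\psi$ is $C^1$, the flow obtained by adding angles with $\dot\phi=\psi(p)$ reproduces $X$ within $\varepsilon$.*

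*Proof.* (i) By Lemma 2.1(a), $\Phi_k^{\tau_k}|_{S_k}$ has a normally attracting manifold $\mathcal M_k$ tending to $\mathcal M$ in $C^1$. For small $|s|$ the set $\Phi_k^s\mathcal M_k$ is another nearby invariant set, so it lies in $\mathcal M_k$. Hence $\mathcal M_k$ is invariant under the flow. The derivative on its full normal bundle is block triangular, and both diagonal blocks contract at the required rate. The strict inequalities (2.3) persist.

(ii) Take the product of $\mathcal M$ with the new torus. The normal derivative is unchanged. The tangential bound gains at most a factor linear in $s$, which is absorbed by slightly increasing $\alpha'$. The only new entry in (2.3) is the derivative of the new angles with respect to $p$. It becomes as small as we wish when the metric of the new torus is multiplied by a small constant. ∎

## 3. Optimality

Put $D=d/ds$ and $P(\zeta)=(\zeta-1)(\zeta-2)(\zeta-3)(\zeta-4)$. The *junction equation* is
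$$P(D)y+\frac{By}{(y^TBy)^{1/2}}=c.\tag{3.1}$$
It defines a smooth local flow on the part $y\neq0$ of the phase space $\mathbb R^{4n}$. Call a solution on $s\ge0$ *admissible* if $y$ never vanishes and $y,Dy,D^2y,D^3y$ are bounded.

**Theorem 3.1 (Sufficiency and Duality).** *Let $y$ be admissible, let $0<t_*<1$, and let $\lambda_1,\lambda_2$ be positive weights with sum one. Define*
$$x(t)=\frac{\lambda_2}{\lambda_1}(t_*-t)^4\,y\Big(\log\frac{t_*}{t_*-t}\Big)\ \ (t<t_*),\qquad x(t)=0\ \ (t\ge t_*).\tag{3.2}$$
*Put $z=x/(x^TBx)^{1/2}$ before $t_*$ and $z=B^{-1}c$ afterwards. Then $x$ is the unique minimizer of $\lambda_1J^1+\lambda_2J^2$ for its own data. Moreover $(x,z,\lambda)$ is feasible for (WD), and the objectives of (VP) and (WD) agree.*

*Proof.* We have $x^{(k)}=O((t_*-t)^{4-k})$ for $k\le4$, so $x\in W^{4,\infty}$. Before $t_*$, $\lambda_1x^{(4)}=\lambda_2P(D)y$. Therefore $\lambda_1x^{(4)}+\lambda_2(Bz-c)=0$ almost everywhere on $I$. Also $z^TBz\le1$ by (2.2), and $x^TBz=(x^TBx)^{1/2}$. This proves the statements about (WD).

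For $v\in H_0^2$, the Schwarz inequality shows that passing from $x$ to $x+v$ increases the weighted objective by at least
$$\int_I\Big(\tfrac{\lambda_1}2|\ddot v|^2+\lambda_1\ddot x^T\ddot v+\lambda_2v^T(Bz-c)\Big)dt=\frac{\lambda_1}2\int_I|\ddot v|^2dt.$$
This is positive unless $v=0$. ∎

**Theorem 3.2 (Open Sets of Data).** *Fix the weights. Let $\mathcal W\subset\mathbb R^{4n}$ be a $(2n-1)$-dimensional manifold of initial points of admissible solutions. Then the data of the corresponding functions (3.2), with $0<t_*<1$, fill an open subset of $\mathbb R^{2n}$.*

*Proof.* The map from $\mathcal W\times(0,1)$ to the data is continuous. By Theorem 3.1 the data determine $x$. Then $t_*$ is the first zero of $x$, and (3.2) determines $y$. The map is thus injective, and invariance of domain applies. ∎

## 4. Spiral Junctions

Let $\omega=\sqrt5$ and $\xi=\zeta(\zeta-5)$. Then
$$P=(\xi+4)(\xi+6),\qquad P+126=(\zeta^2+5)\big((\zeta-5)^2+5\big).$$
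Write $y=(y_0,Y)$ with $Y\in\mathbb R^m$, $m\ge2$. We treat two cases together.

* **Case I:** $n=m+1$, $\theta=68/75$, $\beta=12882/7$ and $\bar y_0=(126\,\theta/\beta)^{1/2}$.
* **Case II:** $n=m$, $\theta=0$, and the coordinate $y_0$ is omitted.

For a real symmetric matrix $\Gamma$ and $h\in\mathbb R^m$, take
$$B=126\,\mathrm{diag}\big(\beta,\ 126(\mathrm{Id}+\delta^2\Gamma)\big),\qquad c=\big((24+\beta)\bar y_0,\ 150\,\delta h\big).\tag{4.1}$$
At $\delta=0$ we have $c^TB^{-1}c=\theta(1+24/\beta)^2<0.94$, so (2.2) holds for small $\delta$. Equation (3.1) becomes
$$\begin{gathered}P(D)y_0+\beta qy_0=(24+\beta)\bar y_0,\qquad P(D)Y+126\,q(\mathrm{Id}+\delta^2\Gamma)Y=150\,\delta h,\\ q=\big(\beta y_0^2/126+Y^T(\mathrm{Id}+\delta^2\Gamma)Y\big)^{-1/2}.\end{gathered}\tag{4.2}$$

Let $\mathcal S=\{a\in\mathbb C^m:a^Ta=0,\ |a|^2=2\}$ and $R=(1-\theta)^{1/2}$. For $a\in\mathcal S$ the vectors $\operatorname{Re}a$ and $\operatorname{Im}a$ are orthonormal. At $\delta=0$,
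$$y_0=\bar y_0,\qquad Y=R\operatorname{Re}(ae^{i\omega s}),\qquad q=1\tag{4.3}$$
solves (4.2). These orbits fill a manifold $\mathcal N_0\cong\mathcal S$ of dimension $2m-3$.

**Theorem 4.1 (Stability of Spirals).** *The normal Floquet exponents of $\mathcal N_0$ lie off the imaginary axis. Exactly four have negative real part in Case I, and none in Case II.*

*Proof.* Variations of $Y$ orthogonal to the plane of (4.3) are annihilated by $P(D)+126$. They give $m-2$ copies of the exponents $\pm i\omega$ and $5\pm i\omega$.

Identify the plane with $\mathbb C$ so that $Y=Re^{i\omega s}(1+v)$. Let $v_0$ and $\hat q$ be the variations of $y_0$ and $q$, and put
$$P_\pm(\zeta)=P(\zeta\pm i\omega)+126=\xi\big(\xi-20\pm2i\omega(2\zeta-5)\big).$$
The linearized equations are
$$(P(D)+\beta)v_0=-\beta\bar y_0\hat q,\quad P_+(D)v=-126\hat q,\quad \hat q=-\frac{\beta\bar y_0}{126}v_0-R^2\operatorname{Re}v.\tag{4.4}$$
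Their characteristic polynomial is $(P+\beta)P_+P_-\Delta$, without the first factor in Case II, where
$$\Delta=1-\frac{\theta\beta}{P+\beta}-63(1-\theta)\Big(\frac1{P_+}+\frac1{P_-}\Big).\tag{4.5}$$
Since $P_+P_-=\xi^2(\xi^2+40\xi+900)$, we find
$$\Delta=(\xi+4)\Big[\theta\,\frac{\xi+6}{P+\beta}+(1-\theta)\frac{\xi^2+36\xi+630}{\xi(\xi^2+40\xi+900)}\Big].$$
The characteristic polynomial is therefore
$$\begin{aligned}&\xi(\xi+4)(\xi^2+8\xi+126)(\xi^2+38\xi+870)&&\text{in Case I},\\ &\xi(\xi+4)(\xi^2+36\xi+630)&&\text{in Case II}.\end{aligned}$$
The second agrees with the computation in [11].

The factor $\xi(\xi+4)$ gives $\zeta=0,1,4,5$. The lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=5$ are both mapped onto the parabola $(\operatorname{Im}\xi)^2=-25\operatorname{Re}\xi$. A value of $\xi$ inside it gives two exponents with $0<\operatorname{Re}\zeta<5$. A value outside it gives one with $\operatorname{Re}\zeta<0$ and one with $\operatorname{Re}\zeta>5$.

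In Case I the roots $-4\pm i\sqrt{110}$ and $-19\pm i\sqrt{509}$ are outside, since $110>100$ and $509>475$. In Case II the roots $-18\pm i\sqrt{306}$ are inside. In both cases the number of exponents on the imaginary axis is $1+2(m-2)=\dim\mathcal N_0$. ∎

By Lemma 2.1(b), $\mathcal N_0$ continues to an invariant manifold $\mathcal N$ for all nearby $(B,c)$. In Case I its local stable manifold has dimension $2m+1=2n-1$ and consists of initial points of admissible solutions. Taking $m=2$ and applying Theorem 3.2 gives a first consequence.

**Corollary 4.1.** *For $n=3$ and the coefficients of Case I with $\delta=0$, and for any positive weights, there is a nonempty open set of data whose minimizers have the form (3.2) with $y$ asymptotic to a solution (4.3). Thus they approach the junction along conical logarithmic spirals.*

We next determine the flow on $\mathcal N$. Put
$$\gamma=-\frac{126}{P'(i\omega)}=-\frac{126}{100+50i\sqrt5},\qquad C=-\frac1{\Delta(i\omega)},\qquad L=\gamma(\Gamma+Chh^T).\tag{4.6}$$
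We have $P_-(i\omega)=150$ and $P_+(i\omega)=-150+300i\sqrt5$. Hence (4.5) gives $\operatorname{Im}\Delta(i\omega)=(1-\theta)\sqrt5/25$, and so
$$\operatorname{Im}C>0.\tag{4.7}$$
The quotient of $\mathcal S$ by the rotations $a\mapsto e^{i\phi}a$ is the projective quadric $a^Ta=0$, whose points are the oriented planes in $\mathbb R^m$. On it we define the *precession flow*, in homogeneous coordinates, by
$$\dot a=La-\frac{a^TLa}{|a|^2}\,\bar a.\tag{4.8}$$

**Theorem 4.2 (Precession).** *For the coefficients (4.1) and small $\delta$, the manifold $\mathcal N$ can be parametrized by $\mathcal S$ so that its flow is*
$$Da=i\omega a+\delta^2Z(a)+O(\delta^3),\tag{4.9}$$
*with the remainder estimated in $C^1$. The field $Z$ is $C^2$, commutes with the rotations, and induces (4.8) on the quadric.*

*Proof.* Apply Lemma 2.1(b) with $r$ large, and parametrize $\mathcal N$ by nearest point projection to $\mathcal N_0$. The substitution $(Y,\delta)\mapsto(-Y,-\delta)$ preserves (4.2) and acts on $\mathcal S$ as $a\mapsto-a$. The term of order $\delta$ in the vector field is therefore reversed by a half-turn, and its mean over the rotations is zero. Two steps of averaging over the rotations, which respect this symmetry, give (4.9) with $Z(e^{i\phi}a)=e^{i\phi}Z(a)$.

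To identify $Z$, expand the coordinates on $\mathcal N$ as functions of $a$:
$$Y=Y_0+\delta Y_1+\delta^2Y_2+\cdots,\qquad q=1+\delta q_1+\cdots,\qquad Y_0=R\operatorname{Re}a.$$
Let $D_0$ be differentiation along $i\omega a$. Let $\Pi$ be the orthogonal projection that annihilates $a$ and $\bar a$. It is real and commutes with $D_0$.

By the symmetry, $Y_1$ is even in $a$, while $q_1$ and the first order term of $y_0$ are odd. At order $\delta$, equation (4.2) is the linearized system of Theorem 4.1, with $Y_1-h$ as the variation of $Y$ and with an extra term $-h^TY_0$ in the formula for $\hat q$. The part orthogonal to the plane has only even harmonics of $\omega$, at which $P+126\ne0$. The part governed by (4.4) has only odd harmonics, which are not characteristic roots. The solution is therefore unique, and
$$\Pi Y_1=\Pi h,\qquad q_1=-R\operatorname{Re}\frac{h^Ta}{\Delta(i\omega)}=R\operatorname{Re}(C\,h^Ta).$$

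Since $Z$ commutes with $D_0$, the terms of order $\delta^2$ in the equation for $Y$ give
$$(P(D_0)+126)\Pi Y_2+R\operatorname{Re}\big(P'(i\omega)\Pi Z\big)=-126\,\Pi(q_1h+\Gamma Y_0).$$
The first term has no first harmonic. Comparing first harmonics yields $\Pi Z=\Pi La$. Finally $Z-\Pi Z\in\mathbb Ca$, because $a^TZ=0$, and $\Pi La$ differs from the right side of (4.8) by a multiple of $a$. ∎

## 5. Universality of the Precession

Fix $X$ and $\varepsilon>0$. We first reproduce $X$ by a system of intensities, then by a system of resonant oscillators, and finally by (4.8).

**Lemma 5.1.** *There are an integer $J$, real numbers $r_j,K_{jl}$ and positive numbers $K'_{jl}$ such that*
$$\dot\rho_j=\rho_j\Big[r_j+\sum_{l\ne j}\rho_l^2\big(K_{jl}+K_{jl}'(2\rho_l-\rho_j)\big)\Big],\qquad\rho_j>0,\quad 1\le j\le J,\tag{5.1}$$
*reproduces $X$ within $\varepsilon$.*

*Proof.* Translate $M$ into the interior of a closed cube $Q$ in the open positive orthant. Let $\pi$ be the nearest point projection onto $M$. For large $k$, the manifold $M$ is normally attracting for the field $X(\pi u)-k(u-\pi u)$. Polynomials in $u_1^2,\dots,u_d^2$ are dense in $C^1(Q)$. By Lemma 2.2(i), there are such polynomials $p_i$ for which $\dot u_i=u_ip_i(u)$ reproduces $X$ within $\varepsilon$.

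Call a finite list of positive functions $v_1,v_2,\dots$ on $Q$ a *chain* if each $v_j$ is an affine function $A_j$ of $u_1^2,\dots,u_d^2,v_1^2,\dots,v_{j-1}^2$. Let $\mathcal V$ consist of all affine functions of the $u_i^2$ and of the squares of the members of some chain. Chains can be concatenated, so $\mathcal V$ is a vector space.

If $p\in\mathcal V$ and $\alpha$ is large, we may append $p+\alpha$ and $p+\alpha+1$ to its chain. Both $p$ and $p^2$ are affine functions of the squares of these two new members. Hence $\mathcal V$ is an algebra and contains every $p_i$. Moreover, there is one chain for which each $p_i$ is an affine function $A_i'$ of the $v_j^2$ alone.

Now regard the $v_j$ as independent variables, and consider
$$\begin{aligned}\dot u_i&=u_iA_i',&\delta\dot v_j&=v_j\big[A_j+w_1^2(2w_1-v_j-2)\big],\\ \delta\dot w_1&=w_1\big[1+w_2^2(2w_2-w_1-2)\big],\quad&\delta\dot w_2&=w_2\big[1+w_1^2(2w_1-w_2-2)\big].\end{aligned}$$
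This system has the form (5.1), with $K'_{jl}\ge0$. Its fast part vanishes at $w_1=w_2=1$, $v_j=v_j(u)$. The Jacobian of the fast part there is triangular, with diagonal entries $-1,-1,-v_1,-v_2,\dots$. On the slow manifold of Lemma 2.1(c), the field tends in $C^1$ to $u_ip_i(u)$. By Lemma 2.2(i), the system reproduces $X$ within $\varepsilon$ for small $\delta$.

Fix such a $\delta$. By the same lemma, we may replace each vanishing $K'_{jl}$ by a small positive number. ∎

Keep this $J$. Introduce complex variables $b_j$, and one further variable $b_{jl}$ for each ordered pair $j\ne l$. Consider
$$\begin{aligned}\dot b_j&=(\ell_j+i\kappa_j|b_j|^2)b_j+\sum_{l\ne j}g_{jl}\,b_l^2\,\bar b_{jl},\\ \dot b_{jl}&=(\ell_{jl}+i\kappa_{jl}|b_{jl}|^2)b_{jl}+g_{jl}'\,b_l^2\,\bar b_j.\end{aligned}\tag{5.2}$$

**Lemma 5.2.** *Let positive numbers $\kappa_j,\kappa_{jl}$ and complex numbers $g_{jl},g'_{jl}$ be given, with*
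$$\operatorname{Im}\big(g_{jl}\,\overline{g'_{jl}}\big)<0\quad\text{for all }j\ne l.\tag{5.3}$$
*Then there are complex numbers $\ell_j,\ell_{jl}$ for which (5.2) reproduces $X$ within $\varepsilon$.*

*Proof.* Where all $b_j\neq0$, use as coordinates the angles $\arg b_j$ and
$$\rho_j=\kappa_j|b_j|^2,\qquad U_{jl}=\frac{g_{jl}\bar b_{jl}}{\kappa_l^2\,\bar b_l^{\,2}\,b_j}.$$
With $\chi_{jl}=g_{jl}\overline{g_{jl}'}/\kappa_l^2$, we obtain
$$\Omega_j:=\frac{\dot b_j}{b_j}=\ell_j+i\rho_j+\sum_{l\ne j}\rho_l^2U_{jl},$$
$$\dot U_{jl}=\big(\bar\ell_{jl}-i\kappa_{jl}|b_{jl}|^2-2\bar\Omega_l-\Omega_j\big)U_{jl}+\chi_{jl}.$$
Here $|b_{jl}|^2$ is a constant multiple of $\rho_l^2\rho_j|U_{jl}|^2$. Thus $(\rho,U)$ obeys a closed system which drives the angles. By Lemma 2.2(ii), it suffices to treat that system.

Define $k_{jl}>0$ by $-k_{jl}^2\operatorname{Im}\chi_{jl}=K'_{jl}|\chi_{jl}|^2$, and put
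$$\ell_j=\delta^2r_j,\qquad\bar\ell_{jl}=\frac{\chi_{jl}}{i\delta k_{jl}-\delta^2K_{jl}},\qquad U_{jl}=-i\delta k_{jl}+\delta^2V_{jl}.$$
Then $\bar\ell_{jl}U_{jl}+\chi_{jl}=\delta^2\bar\ell_{jl}(V_{jl}-K_{jl})$, and the equations become
$$\begin{aligned}\dot\rho_j&=2\delta^2\rho_j\Big[r_j+\sum_{l\ne j}\rho_l^2\operatorname{Re}V_{jl}\Big],\\ \delta\dot V_{jl}&=\frac{\chi_{jl}}{ik_{jl}}(V_{jl}-K_{jl})+k_{jl}(2\rho_l-\rho_j)+O(\delta),\end{aligned}$$
with a remainder smooth in $(\rho,V,\delta)$.

By (5.3), $\operatorname{Re}\big(\chi_{jl}/(ik_{jl})\big)<0$. Lemma 2.1(c) gives an attracting slow manifold which tends to
$$V_{jl}=K_{jl}-\frac{ik_{jl}^2}{\chi_{jl}}(2\rho_l-\rho_j).$$
The real part of this expression is $K_{jl}+K'_{jl}(2\rho_l-\rho_j)$. The field on the slow manifold, divided by $2\delta^2$, therefore tends in $C^1$ to (5.1). Lemmas 5.1 and 2.2(i) complete the proof. ∎

The next lemma shows that (4.7) allows us to place the spectrum of $L$ freely in a half-plane.

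**Lemma 5.3.** *Let $\operatorname{Im}C>0$, and let $\eta_p$ be finitely many distinct points of the upper half-plane. There are a real diagonal matrix $\Gamma'$ and a real vector $h'$ such that $\Gamma'+Ch'h'^T$ has exactly the simple eigenvalues $\eta_p$. Its eigenvectors $v_p$ can be normalized so that $v_p^Tv_{p'}=0$ for $p\ne p'$ and*
$$\begin{aligned}d_p&:=v_p^Tv_p=\frac{C-\bar C}{C^2(\eta_p-\bar\eta_p)}\prod_{p'\ne p}\frac{\eta_p-\eta_{p'}}{\eta_p-\bar\eta_{p'}},\\ H_{p,p'}&:=v_p^T\bar v_{p'}=\frac{C^{-1}-\bar C^{-1}}{\bar\eta_{p'}-\eta_p}.\end{aligned}\tag{5.4}$$

*Proof.* Put $k_p=(\operatorname{Im}\eta_p)^{1/2}$. Let $E$ be the upper triangular matrix with diagonal entries $\eta_p$ and entries $2ik_pk_{p'}$ above the diagonal. Then $(E-E^*)/(2i)=kk^T$, so $E-Ckk^T/\operatorname{Im}C$ is Hermitian. Diagonalize this Hermitian matrix by a unitary change of basis, choosing the phases of the basis vectors so that $k$ has real coordinates. This brings $E$ to the required form.

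Let $F(\eta)=h'^T(\eta-\Gamma')^{-1}h'$. We have $\prod_p(\eta-\eta_p)=\det(\eta-\Gamma')(1-CF(\eta))$. Thus $F(\eta_p)=1/C$, and $v_p=(\eta_p-\Gamma')^{-1}h'$ is an eigenvector. The resolvent identity gives the orthogonality and the formula for $H_{p,p'}$. Finally $d_p=-F'(\eta_p)$, which is found by differentiating
$$\frac{1-CF(\eta)}{1-\bar CF(\eta)}=\prod_p\frac{\eta-\eta_p}{\eta-\bar\eta_p}$$
at $\eta_p$. ∎

**Theorem 5.1 (Universal Precession).** *In either Case I or Case II, there are $m$, $\Gamma$ and $h$ such that (4.8) reproduces $X$ within $\varepsilon$, on a manifold lying in the chart $a_1-ia_2\ne0$.*

*Proof.* **Step 1: coordinates.** Take $\Gamma=0_{2\times2}\oplus\Gamma'$ and $h=(0,0,h')$, with $\Gamma',h'$ from Lemma 5.3. Put $L'=\gamma(\Gamma'+Ch'h'^T)$ and $e=(1,i,0,\dots,0)/\sqrt2$. The chart is parametrized by $a=e+w-\frac12(w^Tw)\bar e$, where $w$ lies in the span of the last $m-2$ coordinates. In it, (4.8) reads
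$$\dot w=L'w-\frac{w^TL'w}{1+|w|^2+\frac14|w^Tw|^2}\Big(\bar w+\tfrac12\overline{w^Tw}\;w\Big).$$
Writing $w=\sum b_pv_p$ and $\Lambda_p=\gamma\eta_p$, we get
$$\dot b_p=\Lambda_pb_p-\frac1{d_p}\sum_{p',p''}\Lambda_{p''}d_{p''}H_{p,p'}\,b_{p''}^2\,\bar b_{p'}+O(|b|^5).\tag{5.5}$$
By (5.4), the whole right side depends smoothly on the eigenvalues.

**Step 2: the spectrum.** Choose rationally independent numbers $\nu_1,\dots,\nu_J\in(1,2)$, and put $\nu_{jl}=2\nu_l-\nu_j$ for $j\ne l$. All these frequencies are positive and distinct. Prescribe the *central* eigenvalues
$$\Lambda_j=-i\nu_j+\delta\ell_j,\qquad\Lambda_{jl}=-i\nu_{jl}+\delta\ell_{jl}.$$
For each pair $j\ne l$, prescribe also two *damped* eigenvalues
$$-i\nu_{jl}+\sigma\mu_{jl},\qquad-i\nu_{jl}+\sigma\mu_{jl}',$$
where $\sigma>0$ and $\mu_{jl}\ne\mu_{jl}'$ have negative real parts. Since $\operatorname{Im}(-i/\gamma)=100/126>0$, Lemma 5.3 permits this spectrum when $\sigma$, and then $\delta$, are small.

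**Step 3: resonances.** For central indices at $\delta=0$, the cubic monomial in (5.5) is resonant exactly when $\nu_p+\nu_{p'}=2\nu_{p''}$. If $p=p'$, this forces $p''=p$.

Suppose $p\ne p'$. Reducing the integer coefficients of $\nu_1,\dots,\nu_J$ modulo 2 shows that both indices lie in one family $\{j\}\cup\{jl:l\ne j\}$. Distinct indices $jl$ and $jl'$ have mean frequency $\nu_l+\nu_{l'}-\nu_j$, which is not in our list. Hence $\{p,p'\}=\{j,jl\}$ and $p''=l$.

The resonant terms are therefore exactly the cubic terms of (5.2), with
$$\kappa_p=\nu_pH_{p,p}>0,\qquad g_{jl}=\frac{i\nu_ld_lH_{j,jl}}{d_j},\qquad g'_{jl}=\frac{i\nu_ld_lH_{jl,j}}{d_{jl}},$$
all evaluated at $\delta=0$.

**Step 4: the sign condition.** Since $H$ is Hermitian,
$$\arg\big(g_{jl}\overline{g'_{jl}}\big)=2\arg H_{j,jl}-\arg d_j+\arg d_{jl}.$$
By (5.4), $H_{j,jl}$ does not depend on the damped eigenvalues. As $\sigma\to0$, the quantities $d_j$ and $d_{jl}/(\sigma^2\mu_{jl}\mu'_{jl})$ have nonzero limits independent of all the $\mu$ and $\mu'$. The displayed argument thus tends to a fixed constant plus $\arg(\mu_{jl}\mu'_{jl})$.

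The product $\mu_{jl}\mu'_{jl}$ can have any argument except $\pi$. We can therefore choose these numbers, and then fix a small $\sigma$, so that (5.3) holds. Now choose $\ell_j,\ell_{jl}$ by Lemma 5.2, and let $\tau$ be the corresponding time in Definition 2.3.

**Step 5: the limit $\delta\to0$.** System (5.5) has an attracting centre manifold depending on the parameter $\delta$. The linear part is diagonal, so the damped coordinates on this manifold are at least quadratic in the central ones. They contribute only terms of order four or more to the central equations.

Remove the nonresonant cubic monomials by a cubic change of variables, and rescale $b$ by $\sqrt\delta$. The central equations become
$$\dot b_p=-i\nu_pb_p+\delta\,\mathcal R_p(b)+O(\delta^{3/2})$$
in $C^1$ on bounded sets, where $\mathcal R$ is the field (5.2). This field commutes with the rotations $b_p\mapsto e^{-i\nu_ps}b_p$.

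By recurrence of linear flows on a torus, there is a sequence $\delta\to0$ along which $e^{-i\nu_p\tau/\delta}\to1$ for all central $p$. Passing to the rotating frame shows that, along this sequence, the time-$\tau/\delta$ maps converge in $C^1$ to the time-$\tau$ map of (5.2), near its reproducing manifold. Their derivatives normal to the centre manifold tend to zero. Lemma 2.2(i) applies. ∎

## 6. Universal Junctions

**Theorem 6.1 (Approximate Universality).** *Let $X$ be a smooth vector field on a closed manifold and let $\varepsilon>0$. There are a dimension $n$ and a nonempty open set of pairs $(B,c)$ satisfying (2.2), for each of which the following hold.*

(a) *The junction equation (3.1) has a compact invariant manifold $\mathcal N\subset\{y\ne0\}$. The flow on $\mathcal N$ reproduces $X$ within $\varepsilon$ on a submanifold $\mathcal M$.*

(b) *For every pair of positive weights there is a nonempty open set of data whose unique weighted minimizer, an efficient solution of (VP), has the form (3.2) with $y$ asymptotic to an orbit on $\mathcal M$. Every orbit on $\mathcal M$ occurs in this way.*

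*Proof.* Work in Case I, with $m,\Gamma,h$ from Theorem 5.1 and $n=m+1$. Over the chart $a_1-ia_2\ne0$, the circle bundle $\mathcal S$ is trivial. By Theorem 4.2, the field $Z$ is there the precession flow together with one driven angle. By Lemma 2.2(ii), its flow reproduces $X$ within $\varepsilon$, with some time $\tau$.

Let $\delta\to0$ through values for which $\omega\tau/\delta^2\in2\pi\mathbb Z$. Writing (4.9) in the rotating frame shows that the time-$\tau/\delta^2$ maps on $\mathcal N$ converge in $C^1$ to the time-$\tau$ map of $Z$. Lemma 2.2(i) gives (a) for the coefficients (4.1) with one such small $\delta$. The flow on $\mathcal N$ depends continuously on $(B,c)$ in $C^1$, so the same lemma gives (a) on a neighbourhood of these coefficients.

Let $\mathcal W$ consist of the points of the local stable manifold of $\mathcal N$ whose associated point in $\mathcal N$, in the sense of Lemma 2.1(b), lies in the basin of $\mathcal M$. This is an open subset of the local stable manifold, so it has dimension $2n-1$. It contains $\mathcal M$. Its orbits are admissible and, by Lemma 2.1(a) and (b), asymptotic to orbits on $\mathcal M$. Theorems 3.1 and 3.2 give (b). ∎

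**Theorem 6.2 (Chaotic Junctions).** *For every $k\ge1$, the dimension and the open set of coefficients in Theorem 6.1 can be chosen so that the flow on $\mathcal M$ has positive topological entropy and a $k$-dimensional invariant subbundle which is uniformly expanded.*

*Proof.* Let $X$ be the suspension of a hyperbolic automorphism of $\mathbb T^{2k}$ with $k$ expanding directions. In an adapted norm, $DX^1\oplus\mathrm{Id}$ maps a narrow cone field around the unstable bundle strictly into itself and uniformly expands its vectors. The margins in these inequalities depend only on $X$, and not on $N$ or the flat metric. For small $\varepsilon$, (2.3) gives the same properties for $DG$. The cone criterion then yields the expanded subbundle. It is uniquely determined by domination, and so is invariant under the flow.

For a sufficiently small radius $\varrho$, a fixed iterate of $G$ maps every $k$-disc of radius $\varrho$ tangent to the cones over two such discs at distance at least $\varrho$ from each other. Repeating this $j$ times gives $2^j$ separated orbit segments. Hence the entropy is positive. ∎

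**Remark.** For these solutions the multiplier in Theorem 3.1 is $z=y/(y^TBy)^{1/2}$. It keeps turning and has no limit at $t_*$. It also determines $x$, by four integrations of the dual constraint from $t_*$. The dual solution therefore carries all the dynamics described above.

## 7. Related Problems

The construction also works arbitrarily close to the Euclidean norm. In that case we obtain a family of data of codimension two, rather than an open set.

**Theorem 7.1 (Nearly Euclidean Problems).** *Given $X$ and $\varepsilon$, there is an $n$ for which pairs $(B,c)$ satisfying Theorem 6.1(a) occur arbitrarily close to $(\mathrm{Id},0)$. For fixed positive weights, a $(2n-2)$-parameter family of minimizers (3.2) is asymptotic to orbits on $\mathcal M$.*

*Proof.* Repeat the proof of Theorem 6.1(a) in Case II. Then rescale, noting that $\alpha y$ solves (3.1) for $(\alpha^2B,\alpha c)$ whenever $y$ solves it for $(B,c)$ and $\alpha>0$. The basin of $\mathcal M$ in $\mathcal N$ has dimension $2n-3$, and $t_*$ supplies one more parameter. ∎

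Next consider Fuller's problem with control in the ellipsoid $\mathcal E=\{c-Bz:z^TBz\le1\}$. By (2.2), the origin is interior to $\mathcal E$.

**(FP)** Minimize $\frac12\int_0^\infty|p|^2dt$ subject to $\ddot p\in\mathcal E$, with $p(0)$ and $\dot p(0)$ given.

**Theorem 7.2 (Fuller's Problem).** *For $(B,c)$ as in Theorem 6.1, there is a nonempty open set of initial states for which the unique solution of (FP) is $p=\ddot x$, where $x$ is given by (3.2) with equal weights and $y$ is asymptotic to an orbit on $\mathcal M$. Every orbit on $\mathcal M$ occurs.*

*Proof.* We have $\ddot p=c-Bz\in\mathcal E$. A competitor $p+w$ satisfies $w(0)=\dot w(0)=0$ and $\ddot w=B(z-\tilde z)$ with $\tilde z^TB\tilde z\le1$. Hence
$$\int_0^\infty p^Tw\,dt=\int_0^\infty x^TB(z-\tilde z)\,dt\ge0,$$
so $p$ is the unique minimizer. The initial state thus determines $p$, and $p$ determines $x$. Invariance of domain applies as in Theorem 3.2. ∎

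We finally allow variable coefficients, as in [9]. Consider

**(VP)$_f$** Minimize $\int_I\big(f(t,x,\dot x,\ddot x)+(x^TB(t)x)^{1/2}\big)dt$ subject to (2.1).

Assume that $f$ and $B$ are smooth, that $B(t)$ is positive definite, and that $f-\alpha|\ddot x|^2$ is convex in $(x,\dot x,\ddot x)$ for some $\alpha>0$. Put
$$A(t)=f_{\ddot x\ddot x}(t,0,0,0),\qquad c(t)=-\big(f_x-\partial_tf_{\dot x}+\partial_t^2f_{\ddot x}\big)(t,0,0,0),$$
and assume that (2.2) holds on $I$.

**Theorem 7.3 (Variable Coefficients).** *Given $X$ and $\varepsilon$, there are an $n$ and a nonempty open set of triples with the following property. If $(A(0),B(0),c(0))$ lies in this set, then for a nonempty open set of small data the minimizer of (VP)$_f$ has the form (3.2) with equal weights. Its profile $y$ is asymptotic to an orbit on a manifold $\mathcal M(t_*)$ as in Theorem 6.1(a), for the frozen equation*
$$A(t_*)P(D)y+\frac{B(t_*)y}{(y^TB(t_*)y)^{1/2}}=c(t_*).\tag{7.1}$$

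*Proof.* Take triples close to $(\mathrm{Id},B,c)$, with $(B,c)$ as in the proof of Theorem 6.1 and $\delta$ small. By Lemmas 2.1(b) and 2.2(i), equation (7.1) has the required manifolds for small $t_*$.

Substitute (3.2) in the Euler equation, and adjoin the variable $\sigma=\sigma_0e^{-s}$, where $\sigma_0>0$ is small and fixed. Since $t_*-t=t_*\sigma/\sigma_0$, we obtain a smooth autonomous system with parameter $t_*$. It consists of $D\sigma=-\sigma$ and of (7.1) with an error $O(t_*\sigma)$.

By Lemma 2.1(b), the local stable manifold of $\mathcal N\times\{0\}$ now has dimension $2n$. At $t_*=0$ it is a product. Its slices at $\sigma=\sigma_0$ are therefore $(2n-1)$-manifolds depending continuously on small $t_*$. In the union of these slices over $t_*>0$, a nonempty open subset is asymptotic to the manifolds $\mathcal M(t_*)$.

Extend the corresponding functions $x$ by zero, with $z=B(t)^{-1}c(t)$ after $t_*$. The convexity assumption shows, as in Theorem 3.1, that they are the unique minimizers for their data. Invariance of domain completes the proof. ∎

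**Remark.** The boundary conditions in [9] are zero at both ends, and the solutions (3.2) of (VP) occur in that setting too. Extend $x$ smoothly and without zeros to $[-1,0]$, and define $z=x/(x^TBx)^{1/2}$ there. Multiply $x$ by a smooth nonnegative cutoff which vanishes near $-1$ and equals one near $0$. On $[-1,0]$ replace $c$ by the smooth function $Bz+(\lambda_1/\lambda_2)x^{(4)}$. The proof of Theorem 3.1 then applies on $[-1,1]$.

## 8. Conclusion

A convex second order problem with one square root term and constant coefficients has a simple dual. Nevertheless, in sufficiently high dimension its junctions can approximate any smooth flow on a closed manifold, up to angle variables. This occurs on open sets of coefficients and data, and includes attracting manifolds with positive entropy.

The construction needs a large dimension, which we have not tried to minimize, and it uses $c\ne0$ through the term $Chh^T$ in (4.6). It does not determine the smallest dimension in which chaos occurs, whether the angle variables can be removed, or what happens for centred ellipsoids.
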